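# The Strong Converse Exponent of Multi-Antenna Broadcast Channels with Per-Antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Lan and Yu showed that a Gaussian multi-antenna broadcast channel with per-antenna power constraints has the capacity region of a dual multiple-access channel with uncertain noise. This paper shows that the same dual channel determines the exact exponential rate at which the probability of correct decoding decays outside that region. The result holds for any numbers of users and antennas, any channel matrices and every tuple of private-message rates. It assumes that the receivers' noises are independent and that the power constraints apply to every codeword. The exponent is the Legendre transform of a convex-concave minimax expression, in which a log-determinant barrier replaces the power constraint of the dual channel. The converse holds at every blocklength with no prefactor. Its exponent is attained by dirty-paper coding for an auxiliary channel that has one fictitious transmit antenna for each receive antenna. The region of Lan and Yu is recovered as the zero set of the exponent.**

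## I. Introduction

Consider a transmitter with $n$ antennas that sends independent private messages to $K$ receivers over the real Gaussian vector broadcast channel

$$Y_k=H_kX+Z_k,\qquad k=1,\dots,K. \tag{1}$$

Each $H_k$ is a fixed, known $m_k\times n$ matrix. The noises are standard Gaussian, independent across receivers and over time. A code of length $N$ consists of message sets of sizes $M_1,\dots,M_K$, an $n\times N$ codeword $x(w)$ for each message tuple $w$, and one decoder for each receiver. Antenna $i$ has a power limit $P_i>0$ that every codeword must meet:

$$\rho_i(x(w)):=\frac1N\sum_{t=1}^N x_{it}(w)^2\le P_i,\qquad i=1,\dots,n. \tag{2}$$

Let $p_c(w)$ be the probability that all receivers decode correctly when $w$ is sent, and let $p_c$ be its average over $w$. For rates $R\ge0$ in nats, let $p_c^*(N,R)$ be the supremum of $p_c$ over codes that satisfy (2) and have $M_k\ge e^{NR_k}$ for all $k$.

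The rates at which $p_c^*$ tends to one are well understood. Caire and Shamai [4] applied dirty-paper coding [3] to this channel. The sum capacity was found in [5]–[7], the last two by uplink-downlink duality under a sum power constraint. Weingarten, Steinberg and Shamai [8] proved that dirty-paper coding achieves the whole capacity region. Lan and Yu [1], [2] extended duality to per-antenna constraints, where the dual channel has an uncertain diagonal noise. Later work treats general linear constraints [9] and gives a layer-by-layer Lagrangian interpretation [10]. These results locate the boundary of the region, but do not say how fast $p_c^*$ decays beyond it.

For one receiver, the decay rate is called the strong converse exponent. It was found by Arimoto [11] and by Dueck and Körner [12] for discrete channels, and by Oohama [13] for the scalar Gaussian channel. Less is known for broadcast channels. For the scalar two-receiver Gaussian channel, Fong and Tan [14] proved the strong converse, Liu, van Handel and Verdú [15] gave a square-root converse by reverse hypercontractivity, and Tan [16] recently found the second-order region. For discrete channels, Oohama [17] gave a lower bound on the exponent in the degraded case, and Kosut and Kliewer [18] proved an exponential strong converse in general. We know of no published determination of the exact exponent, even for the scalar two-receiver Gaussian channel.

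This paper determines the exponent for the channel (1) under (2), with no degradedness or rank assumption. First, we bound $p_c$ at every blocklength by a minimax expression for the dual multiple-access channel. The optimal dual covariances specify how to smooth the decoders, after which the messages can be summed out one at a time. Second, we show that the bound is tight in the exponent at every rate tuple. Finally, we recover the region of [1] as a limiting case, derive an explicit finite-length converse, and show that cooperation among the receivers ceases to improve the exponent as all rates grow.

## II. Duality for the Strong Converse Exponent

Throughout, $|\cdot|$ is the determinant, $\|\cdot\|$ is the Euclidean or Frobenius norm, $h$ is differential entropy, and $P=(P_1,\dots,P_n)$.

Given positive weights $\mu$, label the users so that $\mu_1\ge\dots\ge\mu_K$. Put $\mu_{K+1}=0$ and $\delta_k=\mu_k-\mu_{k+1}$. In the dual channel, user $k$ transmits through $H_k^T$ with covariance $Q_k$. The noise covariance is $\Sigma=\operatorname{diag}(\sigma)$, where $\sigma$ has positive entries. Set

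$$A_0=\Sigma,\qquad A_k=A_{k-1}+H_k^TQ_kH_k .$$

The weighted sum rate of successive decoding is

$$\Phi_\mu(\sigma,Q)=\sum_{k}\frac{\mu_k}{2}\log\frac{|A_k|}{|A_{k-1}|}=\sum_k\frac{\delta_k}{2}\log\frac{|A_k|}{|\Sigma|}. \tag{3}$$

The duality theorem of [1], [2] says that the capacity region consists of the $R\ge0$ with $\mu\cdot R\le C(\mu)$ for all positive $\mu$, where

$$C(\mu)=\inf_{\sigma>0,\ \sigma\cdot P=1}\ \ \max_{Q_k\succeq0,\ \sum_k\operatorname{tr}Q_k\le1}\ \Phi_\mu(\sigma,Q). \tag{4}$$

For $\mu\in(0,1)^K$, we replace the trace constraint by a barrier and define

$$F(\mu,\sigma)=\max_{0\preceq Q_k\prec I}\Big\{\Phi_\mu(\sigma,Q)+\sum_k\frac{1-\mu_k}{2}\log|I-Q_k|\Big\}, \tag{5}$$

$$E(\mu)=\inf_{\sigma>0}\Big\{F(\mu,\sigma)+\tfrac12\,\sigma\cdot P\Big\},\qquad G(R)=\sup_{\mu\in(0,1)^K}\{\mu\cdot R-E(\mu)\}. \tag{6}$$

The maximum in (5) is attained, because $\Phi_\mu$ is bounded on the feasible set and the barrier tends to $-\infty$ as any $I-Q_k$ becomes singular. Taking $Q=0$ gives $F\ge0$, so $G(R)$ is finite. As in (4), the objective is concave in $Q$ and convex in $\sigma$.

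***Theorem 1:*** *For the channel (1) with independent receiver noises, under the per-codeword constraints (2), and for every $R\in[0,\infty)^K$,*

$$\lim_{N\to\infty}-\frac1N\log p_c^*(N,R)=G(R). \tag{7}$$

*Moreover, for every $N\ge1$,*

$$p_c^*(N,R)\le e^{-NG(R)}. \tag{8}$$

We prove (8) in this section and the matching lower bound in Section III.

Two analytic lemmas are needed. For $B\succeq0$, write $T_Bg(y)=\mathbf E\,g(y+W)$ with $W\sim\mathcal N(0,B)$. Thus $T_BT_{B'}=T_{B+B'}$.

The first lemma will be applied to each decoder. Smoothing a decoder by a Gaussian semigroup is an idea from [15]. The case $Q=0$ follows from Borell's reverse hypercontractivity [19], and the general case is closely related to the information-constrained transport inequality of Bai, Wu and Özgür [20].

***Lemma 1:*** *Let $0<\mu<1$, let $Q\prec I$ be a symmetric $\ell\times\ell$ matrix, and put $D=(1-\mu)(I-Q)^{-1}$. If $f:\mathbb R^\ell\to(0,1]$ is measurable and bounded away from zero, then for every $y$,*

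$$\log T_If(y)\le\mu\,T_D[\log T_{\mu I}f](y)+\tfrac12\operatorname{tr}(DQ)+\tfrac{1-\mu}{2}\log|I-Q|. \tag{9}$$

*Proof:* Put $g=\mu\log f$. For $t\in[\mu,1]$, define

$$u_t(y)=t\log\int(2\pi t)^{-\ell/2}\exp\Big\{\frac{g(z)-\|z-y\|^2/2}{t}\Big\}\,dz .$$

Then $u_\mu=\mu\log T_{\mu I}f$. Since $f\le1$, also $u_1=\log T_I(f^\mu)\ge\log T_If$.

Let $\pi$ be the probability density in $z$ proportional to the integrand. Differentiation under the integral gives

$$\partial_tu_t=h(\pi)-\frac \ell2\log(2\pi et),\qquad \nabla^2u_t=\frac1t\operatorname{Cov}(\pi)-I .$$

Because $g$ is bounded, $\pi$ is within constant factors of the $\mathcal N(y,tI)$ density. Hence $u_t$, $\partial_tu_t$, $\nabla u_t$ and $\nabla^2u_t$ are bounded and continuous on $[\mu,1]\times\mathbb R^\ell$.

Let $\Gamma=(I-Q)^{-1}$, so that $\Gamma-I=\Gamma Q$. The Gaussian maximum-entropy bound, followed by $\log|\Gamma V|\le\operatorname{tr}(\Gamma V)-\ell$ for $V\succ0$, gives

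$$\partial_tu_t\le\tfrac12\log|I+\nabla^2u_t|\le\tfrac12\operatorname{tr}(\Gamma\nabla^2u_t)+\tfrac12\operatorname{tr}(\Gamma Q)+\tfrac12\log|I-Q| .$$

Therefore

$$\frac{d}{dt}T_{(1-t)\Gamma}u_t=T_{(1-t)\Gamma}\big[\partial_tu_t-\tfrac12\operatorname{tr}(\Gamma\nabla^2u_t)\big]\le\tfrac12\operatorname{tr}(\Gamma Q)+\tfrac12\log|I-Q| .$$

Integrating from $\mu$ to $1$ proves (9). □

The second lemma passes from the weight of one user to that of the next. It is a Euclidean form of Gaussian hypercontractivity [21], and we include a proof to fix the constant. Call $g:\mathbb R^\ell\to\mathbb R$ *admissible* if it is a negative definite quadratic form plus a bounded measurable function. The operators $T_B$ preserve admissibility. Define

$$\Lambda_s(g)=s\log\int(2\pi s)^{-\ell/2}e^{g(y)/s}\,dy\quad(s>0),\qquad\Lambda_0(g)=\sup_yg(y).$$

***Lemma 2:*** *If $g$ is admissible, $A\succ0$, $s>0$ and $0\le s'\le s$, then*

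$$\Lambda_{s'}\big(T_{(s-s')A^{-1}}\,g\big)\le\Lambda_s(g)+\frac{s-s'}{2}\big(\log|A|-\ell\big). \tag{10}$$

*Proof:* The case $s'=s$ is trivial, so let $\delta=s-s'>0$. For a random vector $U$ with a density and finite second moment, Gibbs' inequality reads

$$\mathbf E\,g(U)+s\,h(U/\sqrt s)-\frac{s\ell}{2}\log2\pi\le\Lambda_s(g), \tag{11}$$

with equality when the density is proportional to $e^{g/s}$.

Suppose that $s'>0$. Let $U$ have density proportional to $\exp(T_{\delta A^{-1}}g/s')$, and let $W\sim\mathcal N(0,\delta A^{-1})$ be independent of $U$. By the equality case of (11), the left side of (10) is

$$\mathbf E\,g(U+W)+s'h(U/\sqrt{s'})-\frac{s'\ell}{2}\log2\pi .$$

The entropy power inequality [22] states that $h(\sqrt\theta U_1+\sqrt{1-\theta}\,U_2)\ge\theta h(U_1)+(1-\theta)h(U_2)$ for independent vectors with densities and finite second moments. With $\theta=s'/s$ it gives

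$$s'h(U/\sqrt{s'})\le s\,h\big((U+W)/\sqrt s\big)-\frac\delta2\big(\ell\log(2\pi e)-\log|A|\big).$$

Substituting this bound and applying (11) to $U+W$ proves (10). If $s'=0$, apply (11) to $y+W$ and take the supremum over $y$. □

We apply the lemmas to functions of matrices with $N$ columns. There $T_B$ adds an independent $\mathcal N(0,B)$ vector to each column. This replaces each matrix in the lemmas by its Kronecker product with $I_N$, and so multiplies the additive constants in (9) and (10) by $N$.

*Proof of (8):* We show that every code, with or without a power constraint, satisfies

$$\frac1{\prod_kM_k}\sum_wp_c(w)\,e^{-\frac12\operatorname{tr}(x(w)^T\Sigma x(w))}\le e^{NF(\mu,\sigma)}\prod_kM_k^{-\mu_k} \tag{12}$$

for all $\mu\in(0,1)^K$ and $\sigma>0$.

*Step 1: Optimality conditions in the dual channel.* Let $Q$ attain (5), and define

$$B_k=\sum_{j\ge k}\delta_jA_j^{-1},\qquad D_k=(1-\mu_k)(I-Q_k)^{-1},\qquad\Delta_k=D_k-H_kB_kH_k^T .$$

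The gradient of the objective with respect to $Q_k$ is $-\Delta_k/2$. Every positive semidefinite direction is feasible at $Q_k$, and so is the direction $-Q_k$. Hence

$$\Delta_k\succeq0,\qquad\operatorname{tr}(\Delta_kQ_k)=0. \tag{13}$$

The decreasing matrices $B_k$ will play the role of the enhanced noise covariances of [8].

*Step 2: Smoothing the decoders.* Let $f_{k,j}(y)$ be the probability that receiver $k$ outputs $j$ on observing $y$, so that $\sum_jf_{k,j}=1$. Independence of the noises gives

$$p_c(w)=\prod_kT_If_{k,w_k}(H_kx(w)).$$

We may assume that each $f_{k,j}$ is bounded away from zero. Otherwise, replace it by $(1-\eta)f_{k,j}+\eta/M_k$ and let $\eta\to0$ in (12).

For $x\in\mathbb R^{n\times N}$, define the bounded functions

$$\psi_{k,j}(x)=\mu_k\,T_{\Delta_k}\big[\log T_{\mu_kI}f_{k,j}\big](H_kx).$$

Jensen's inequality gives

$$\sum_je^{\psi_{k,j}(x)/\mu_k}\le\sum_jT_{\Delta_k+\mu_kI}f_{k,j}(H_kx)=1. \tag{14}$$

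Since $H_kB_kH_k^T+\Delta_k=D_k$, we have $T_{B_k}\psi_{k,j}(x)=\mu_kT_{D_k}[\log T_{\mu_kI}f_{k,j}](H_kx)$. Lemma 1 now yields

$$\log T_If_{k,j}(H_kx)\le T_{B_k}\psi_{k,j}(x)+N\kappa_k, \tag{15}$$

where

$$\kappa_k=\tfrac12\operatorname{tr}(D_kQ_k)+\tfrac{1-\mu_k}{2}\log|I-Q_k| .$$

*Step 3: Summing out the messages.* Define admissible functions recursively by

$$g_0(x)=-\tfrac12\operatorname{tr}(x^T\Sigma x),\qquad g_k=T_{\delta_kA_k^{-1}}\big(g_{k-1}+\psi_{k,w_k}\big).$$

The function $g_k$ depends on $w$ only through $w_1,\dots,w_k$. Unwinding the recursion gives

$$g_K=T_{B_1}g_0+\sum_kT_{B_k}\psi_{k,w_k},\qquad T_{B_1}g_0=g_0-\tfrac N2\operatorname{tr}(\Sigma B_1).$$

Summing (15) over $k$ and bounding $g_K(x(w))$ by its supremum, we obtain

$$p_c(w)\,e^{g_0(x(w))}\le\exp\Big\{\Lambda_0(g_K)+\tfrac N2\operatorname{tr}(\Sigma B_1)+N\sum_k\kappa_k\Big\}. \tag{16}$$

Fix $w_1,\dots,w_{k-1}$ and put $a_j=\exp\{\Lambda_{\mu_k}(g_{k-1}+\psi_{k,j})/\mu_k\}$. By (14), $\sum_ja_j\le\exp\{\Lambda_{\mu_k}(g_{k-1})/\mu_k\}$. By concavity, $\sum_ja_j^{\mu_k}\le M_k^{1-\mu_k}(\sum_ja_j)^{\mu_k}$. Combining these with Lemma 2 for $s=\mu_k$, $s'=\mu_{k+1}$ and $A=A_k$ gives

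$$\sum_{w_k}e^{\Lambda_{\mu_{k+1}}(g_k)}\le M_k^{1-\mu_k}\,e^{\frac N2\delta_k(\log|A_k|-n)}\,e^{\Lambda_{\mu_k}(g_{k-1})}. \tag{17}$$

Sum (16) over $w$ and apply (17) for $k=K,K-1,\dots,1$. The last factor is given by $\Lambda_{\mu_1}(g_0)=-\frac N2\mu_1\log|\Sigma|$. Since $\sum_k\delta_k=\mu_1$, the left side of (12) is at most $e^{Nc}\prod_kM_k^{-\mu_k}$, where

$$c=\Phi_\mu(\sigma,Q)-\frac{n\mu_1}{2}+\frac12\operatorname{tr}(\Sigma B_1)+\sum_k\kappa_k .$$

*Step 4: Evaluating the constant.* By (13), $\operatorname{tr}(D_kQ_k)=\operatorname{tr}(B_kH_k^TQ_kH_k)$. Therefore

$$\operatorname{tr}(\Sigma B_1)+\sum_k\operatorname{tr}(D_kQ_k)=\sum_j\delta_j\operatorname{tr}\Big(A_j^{-1}\Big(\Sigma+\sum_{k\le j}H_k^TQ_kH_k\Big)\Big)=n\mu_1 .$$

Thus $c=F(\mu,\sigma)$, which proves (12).

Under (2), $\operatorname{tr}(x(w)^T\Sigma x(w))\le N\sigma\cdot P$. Optimizing (12) over $\sigma$ gives

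$$p_c\le e^{NE(\mu)}\prod_kM_k^{-\mu_k}. \tag{18}$$

Using $M_k\ge e^{NR_k}$ and optimizing over $\mu$ proves (8). □

## III. Code Construction via Duality

To attain (8), we design a reliable code for a more favorable channel and use it on the true channel. This change of measure goes back to Omura [23]. Dueck and Körner [12] combined it with an enlargement of the message set, which we also use. In the present problem, the favorable channel has noise covariance $I-Q_k$ at receiver $k$, and the mean of that noise is chosen by the transmitter.

The only coding theorem required is the achievability part of sum-power duality ([7], with dirty-paper coding as in [4], [5]).

***Sum-power duality:*** *Let $\tilde H_1,\dots,\tilde H_K$ be real matrices with the same number of columns. Let $Q_k\succeq0$, and put*

$$\tau=\sum_k\operatorname{tr}Q_k,\qquad r_k=\frac12\log\frac{|I+\sum_{j\le k}\tilde H_j^TQ_j\tilde H_j|}{|I+\sum_{j<k}\tilde H_j^TQ_j\tilde H_j|}. \tag{19}$$

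*For every $\eta>0$ and all large $N$, the broadcast channel with matrices $\tilde H_k$ and standard Gaussian noises has a deterministic code with $\log M_k\ge N(r_k-\eta)$, codeword energies at most $N(\tau+\eta)$, and average error probability at most $\eta^2$.*

Consider the triples $(r,d,p)\in\mathbb R^K\times\mathbb R\times\mathbb R^n$ for which some code for (1), of some length $N$, satisfies

$$\log M_k\ge Nr_k,\qquad p_c\ge e^{-Nd},\qquad\rho_i(x(w))\le p_i\quad\text{for all }k,\ i,\ w.$$

Let $\mathcal A$ be the closure of this set. It has three elementary properties.

1. It contains the origin, and it is preserved by decreasing $r$ or by increasing $d$ or $p$.
2. It is convex. When copies of two codes are concatenated with independent messages, logarithmic sizes and energies add, and success probabilities multiply.
3. It is preserved by adding the same $a\ge0$ to $d$ and to one coordinate $r_k$. Indeed, repeat a code to reach a large length $N$, and append to message $k$ a label with $\lceil e^{Na}\rceil$ values. The encoder ignores this label and the receiver guesses it.

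The next theorem identifies the dual expression (5) as the Lagrangian value of the coding problem itself.

***Theorem 2:*** *For the channel (1), every $\mu\in(0,1)^K$ and every $\sigma>0$,*

$$S(\mu,\sigma):=\sup_{(r,d,p)\in\mathcal A}\big\{\mu\cdot r-d-\tfrac12\sigma\cdot p\big\}=F(\mu,\sigma). \tag{20}$$

*Proof:* The inequality $S\le F$ follows from (12). For the reverse inequality, let $Q$ attain (5). Consider the auxiliary channel

$$\tilde Y_k=H_kX+V_k+(I-Q_k)^{1/2}Z_k, \tag{21}$$

whose input is $(\Sigma^{1/2}X,V_1,\dots,V_K)$. The vector $V_k$ represents $m_k$ fictitious antennas heard only by receiver $k$. After whitening, the channel matrices are

$$\tilde H_k=(I-Q_k)^{-1/2}\big[\,H_k\Sigma^{-1/2},\,0,\dots,I,\dots,0\,\big],$$

with the identity block in the position of $V_k$.

We apply sum-power duality to these matrices, using the same $Q_k$. To evaluate (19), let $\bar H$ stack $H_1,\dots,H_k$, and put $\bar Q=\operatorname{diag}(Q_1,\dots,Q_k)$ and $L=\bar Q(I-\bar Q)^{-1}$. Then $I+L=(I-\bar Q)^{-1}$, and Sylvester's identity gives

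$$\Big|I+\sum_{j\le k}\tilde H_j^TQ_j\tilde H_j\Big|=\big|I+L(I+\bar H\Sigma^{-1}\bar H^T)\big|=\frac{|I+\bar Q\bar H\Sigma^{-1}\bar H^T|}{|I-\bar Q|}=\frac{|A_k|}{|\Sigma|\,|I-\bar Q|}.$$

Hence $r_k=\frac12\log(|A_k|/|A_{k-1}|)-\frac12\log|I-Q_k|$. With $d_0=-\frac12\sum_k\log|I-Q_k|$, this yields

$$\mu\cdot r-d_0=F(\mu,\sigma). \tag{22}$$

Fix $0<\eta<1/2$, and take a code for (21) as provided by sum-power duality. Its codewords satisfy

$$N\sigma\cdot\rho(x(w))+\sum_k\|v_k(w)\|^2\le N(\tau+\eta). \tag{23}$$

By Markov's inequality, at least half of the message tuples have conditional error probability at most $\eta$.

Round each $\rho_i(x(w))$ up to a multiple of $\eta$. By (23), the number of possible rounded vectors is bounded by a constant $c_\eta$ independent of $N$. Thus some set $\mathcal W$, containing a fraction at least $1/(2c_\eta)$ of all tuples, consists of tuples with error probability at most $\eta$ and a common rounded vector $p$.

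On the true channel, send $x(w)$ when $w\in\mathcal W$ and send zero otherwise. Keep the same decoders. Every codeword now has power vector at most $p$.

For $w\in\mathcal W$, the relative entropy of the joint output law of (21) with respect to that of (1) is

$$\mathrm{KL}(w)=\frac12\sum_k\|v_k(w)\|^2+N\Big(d_0-\frac\tau2\Big)\le N\Big(d_0-\frac12\sigma\cdot p+\frac\eta2\Big(1+\sum_i\sigma_i\Big)\Big).$$

The inequality uses (23) and $p_i\le\rho_i(x(w))+\eta$. Data processing, applied to the event that all receivers are correct, gives

$$(1-\eta)\log\frac1{p_c(w)}\le\mathrm{KL}(w)+\log2 .$$

Average $p_c(w)$ over the message tuples. Since $\sigma\cdot p\ge0$, for all sufficiently large $N$ we get

$$-\frac1N\log p_c\le d_0-\frac12\sigma\cdot p+O(\eta),$$

where the implied constant depends only on $d_0$ and $\sigma$. The rates are at least $r_k-\eta$. By (22), $S(\mu,\sigma)\ge F(\mu,\sigma)-O(\eta)$. Letting $\eta\to0$ completes the proof. □

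*Proof of (7):* We first show that $(R,G(R),P)\in\mathcal A$. Suppose not. Since $\mathcal A$ is closed and convex, there are $\mu$, $\nu$ and $\sigma$ with

$$\mu\cdot R-\nu G(R)-\tfrac12\sigma\cdot P>\sup_{(r,d,p)\in\mathcal A}\big\{\mu\cdot r-\nu d-\tfrac12\sigma\cdot p\big\}. \tag{24}$$

The supremum is finite, so properties 1 and 3 force $\sigma\ge0$ and $0\le\mu_k\le\nu$. If $\nu=0$, then $\mu=0$. The left side of (24) is then nonpositive and the right side is nonnegative, which is impossible. We may therefore take $\nu=1$.

The right side of (24) is convex in $(\mu,\sigma)$. By Theorem 2, it is finite at the point with all $\mu_k=1/2$ and all $\sigma_i=1$. A sufficiently small step toward that point preserves the strict inequality and makes $\mu\in(0,1)^K$ and $\sigma>0$. Theorem 2 then gives

$$G(R)<\mu\cdot R-\tfrac12\sigma\cdot P-F(\mu,\sigma)\le G(R),$$

a contradiction.

Now fix $0<\eta<1/2$. Since $(R,G(R),P)\in\mathcal A$, some code of length $N_0$ has rates at least $R_k-\eta$, powers at most $(1+\eta)P_i$, and success probability at least $e^{-N_0(G(R)+\eta)}$. In particular, $G(R)+\eta\ge0$.

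For large $N$, concatenate $\lfloor N/((1+\eta)N_0)\rfloor$ copies of this code and pad with zeros. The result satisfies (2) and has $\log M_k\ge N(1-2\eta)R_k-N\eta$. Append to message $k$ a guessed label with $\lceil e^{N\eta(1+2R_k)}\rceil$ values. Then $M_k\ge e^{NR_k}$, and so

$$-\frac1N\log p_c^*(N,R)\le G(R)+\eta+\eta\sum_k(1+2R_k)+\frac{K\log2}{N}.$$

Let $N\to\infty$ and then $\eta\to0$. Together with (8), this proves (7). □

Theorem 2 shows that $F$ is jointly convex in $(\mu,\sigma)$. Computing $G(R)$ is therefore a concave maximization in $K+n$ variables, and each evaluation of $F$ is the concave program (5).

As a check, take a single scalar receiver with unit gain. For $\sigma\le\mu/(1-\mu)$, the maximizer in (5) is $Q=\mu-(1-\mu)\sigma$, and

$$F(\mu,\sigma)=\frac\mu2\log\frac{\mu(1+\sigma)}\sigma+\frac{1-\mu}2\log\big((1-\mu)(1+\sigma)\big).$$

After a change of variables, this is the expression in Oohama's formula [13].

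## IV. Extensions

We first relate Theorem 1 to the capacity region. The minimax expression (4) is the first-order term of $E(\mu)$ at the origin.

***Corollary 1:*** *For $\mu\in(0,1)^K$ with largest entry $\mu_1$,*

$$C(\mu)\le E(\mu)\le C(\mu)+\frac{n\mu_1}{2}\log\frac1{1-\mu_1}. \tag{25}$$

*Consequently, $G(R)=0$ if and only if $\mu\cdot R\le C(\mu)$ for all positive $\mu$. Further, for positive weights with largest entry $1$, every code for (1) that satisfies (2) obeys*

$$\sum_k\mu_k\log M_k\le NC(\mu)+\sqrt{2nN\log(1/p_c)}+\log(1/p_c). \tag{26}$$

*Proof:* Write $\sigma=\lambda\sigma_0$ with $\lambda>0$ and $\sigma_0\cdot P=1$. Let $\varphi(\tau)$ be the maximum of $\Phi_\mu(\sigma_0,Q)$ subject to $Q_k\succeq0$ and $\sum_k\operatorname{tr}Q_k\le\tau$. This function is concave and nondecreasing, and $C(\mu)=\inf_{\sigma_0}\varphi(1)$. Note that $\Phi_\mu(\lambda\sigma_0,\lambda Q)=\Phi_\mu(\sigma_0,Q)$.

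For the upper bound, put $b=1/(1-\mu_1)$. Since $\log|I-Q_k|\le-\operatorname{tr}Q_k$,

$$F(\mu,\lambda\sigma_0)+\frac\lambda2\le\sup_{\tau\ge0}\Big\{\varphi(\tau)-\frac{\lambda}{2b}(\tau-b)\Big\}.$$

By concavity, the infimum of the right side over $\lambda>0$ is $\varphi(b)$. Multiplying every $Q_k$ by $b$ multiplies each $|A_k|$ by at most $b^n$. Hence $\varphi(b)\le\varphi(1)+\frac{n\mu_1}2\log b$. Taking the infimum over $\sigma_0$ gives the upper bound.

For the lower bound, let $Q$ maximize $\Phi_\mu(\sigma,Q)-\frac12\sum_k\operatorname{tr}Q_k$ over $Q_k\succeq0$. The maximum exists because $\Phi_\mu$ grows logarithmically, and it is at least $\varphi(1)-\lambda/2$. Define $B_k$ from this $Q$ as in Step 1. The argument for (13) shows that $I-H_kB_kH_k^T$ is positive semidefinite and has zero trace against $Q_k$. Therefore

$$Q_k=\sum_{j\ge k}\delta_j\,Q_k^{1/2}H_kA_j^{-1}H_k^TQ_k^{1/2}\preceq\mu_kI,$$

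where we used $A_j\succeq H_k^TQ_kH_k$ for $j\ge k$. For $0\le q\le\mu_k$, we have $(1-\mu_k)\log(1-q)\ge-q$. Using this $Q$ in (5) gives $F(\mu,\sigma)+\lambda/2\ge\varphi(1)\ge C(\mu)$.

By (7), $G\ge0$. Since $C(s\mu)=sC(\mu)$, (25) gives $sC(\mu)\le E(s\mu)\le sC(\mu)+O(s^2)$ as $s\downarrow0$. These facts identify the zero set of $G$.

Finally, apply (18) and (25) to $s\mu$, with $s=u/(1+u)$ and $u>0$. Using $\log(1+u)\le u$, we get

$$\sum_k\mu_k\log M_k\le NC(\mu)+\frac{nNu}2+\Big(1+\frac1u\Big)\log\frac1{p_c}.$$

Optimizing over $u$ proves (26). □

The proof of (26) uses only Section II and (25). It therefore gives the converse half of the theorem of [1] in nonasymptotic form, without appeal to [8].

We next consider high rates. Let $H$ stack all the matrices $H_k$. Put $m=\sum_km_k$, $R_{\min}=\min_kR_k$ and

$$E_\infty=\inf_{\sigma>0}\Big\{\tfrac12\log|I+H\Sigma^{-1}H^T|+\tfrac12\sigma\cdot P\Big\}.$$

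***Corollary 2:*** *For every $R\ge0$,*

$$0\le G(R)-\Big(\sum_kR_k-E_\infty\Big)\le\frac m2\exp\Big\{-1-\frac{2(R_{\min}-2E_\infty)}m\Big\}. \tag{27}$$

*Proof:* In (5), $Q_k\preceq I$ and the barrier is nonpositive, so $E(\mu)\le E_\infty$. Letting all weights tend to one gives the first inequality.

For the second, put $\theta=1-\mu_K$ and choose $Q_k=(1-\theta)I$. Keep only the last term in the second expression of (3), and use $\log(1+(1-\theta)a)\ge(1-\theta)\log(1+a)$ for $a\ge0$. This gives

$$E(\mu)\ge(1-\theta)^2E_\infty-\frac{m\theta}2\log\frac1\theta .$$

Also $\mu\cdot R\le\sum_kR_k-\theta R_{\min}$. Hence

$$\mu\cdot R-E(\mu)\le\sum_kR_k-E_\infty+\theta\Big(2E_\infty-R_{\min}+\frac m2\log\frac1\theta\Big).$$

Maximizing the last term over $\theta>0$ proves (27). □

A single receiver with channel matrix $H$ has the same constant $E_\infty$. Applying (27) to that receiver at rate $\sum_kR_k$ shows that the gain in exponent from full receiver cooperation vanishes exponentially as $R_{\min}$ grows.

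Theorems 1 and 2 also hold for any finite family of per-codeword constraints

$$\rho_l(x):=\frac1N\operatorname{tr}(x^TW_lx)\le P_l,\qquad W_l\succeq0,\quad\sum_lW_l\succ0,\quad P_l>0,$$

with $\Sigma=\sum_l\sigma_lW_l$. The proofs are unchanged. They use only that $\Sigma\succ0$, that $\operatorname{tr}(x^T\Sigma x)=N\sigma\cdot\rho(x)$, and that the energies $N\rho_l$ are nonnegative, additive over time and zero at $x=0$. This covers a sum power constraint and constraints on groups of antennas. It also covers complex channels with circularly symmetric noise, through their real representation.

Unlike the capacity region, the probability $p_c$ depends on the joint law of the receivers' noises. Independence was used in both halves of the proof, and we do not determine the exponent for correlated noises.

## V. Conclusion

For Gaussian multi-antenna broadcast channels with independent receiver noises and per-codeword, per-antenna power constraints, uplink-downlink duality determines the exact strong converse exponent at every rate tuple. The exponent is obtained from the minimax problem of Lan and Yu by replacing the dual power constraint with a log-determinant barrier. The optimal dual covariances serve both halves of the proof: they prescribe the smoothing of the decoders in the converse, and the favorable noise for which the dirty-paper code is designed. The known capacity region is the set on which the exponent vanishes.

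## References

[1] T. Lan and W. Yu, "Input optimization for multi-antenna broadcast channels with per-antenna power constraints," *IEEE GLOBECOM*, 2004.

[2] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Process.*, vol. 55, no. 6, 2007.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[4] G. Caire and S. Shamai, "On the achievable throughput of a multiantenna Gaussian broadcast channel," *IEEE Trans. Inf. Theory*, vol. 49, no. 7, 2003.

[5] W. Yu and J. M. Cioffi, "Sum capacity of Gaussian vector broadcast channels," *IEEE Trans. Inf. Theory*, vol. 50, no. 9, 2004.

[6] P. Viswanath and D. Tse, "Sum capacity of the vector Gaussian broadcast channel and uplink-downlink duality," *IEEE Trans. Inf. Theory*, vol. 49, no. 8, 2003.

[7] S. Vishwanath, N. Jindal and A. Goldsmith, "Duality, achievable rates, and sum-rate capacity of Gaussian MIMO broadcast channels," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

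[8] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

[9] L. Zhang, R. Zhang, Y.-C. Liang, Y. Xin and H. V. Poor, "On Gaussian MIMO BC-MAC duality with multiple transmit covariance constraints," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

[10] K. Shen and W. Yu, "Lagrangian duality of capacity regions of broadcast and multiple-access channels," arXiv:2612.44370.

[11] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, no. 3, 1973.

[12] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, no. 1, 1979.

[13] Y. Oohama, "The optimal exponent function for the additive white Gaussian noise channel at rates above the capacity," *IEEE ISIT*, 2017; arXiv:1701.06357.

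[14] S. L. Fong and V. Y. F. Tan, "A proof of the strong converse theorem for Gaussian broadcast channels via the Gaussian Poincaré inequality," arXiv:1509.01380.

[15] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, vol. 2, 2019.

[16] V. Y. F. Tan, "Second-order asymptotics for the scalar Gaussian broadcast channel," arXiv:2611.01583.

[17] Y. Oohama, "Strong converse exponent for degraded broadcast channels at rates outside the capacity region," arXiv:1504.05941.

[18] O. Kosut and J. Kliewer, "Strong converses are just edge removal properties," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, 2019.

[19] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, vol. 180, 1982.

[20] Y. Bai, X. Wu and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249.

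[21] D. Bakry and M. Émery, "Diffusions hypercontractives," *Séminaire de Probabilités XIX*, Lecture Notes in Math., vol. 1123, 1985.

[22] A. Dembo, T. M. Cover and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, no. 6, 1991.

[23] J. K. Omura, "A lower bounding method for channel and source coding probabilities," *Information and Control*, vol. 27, 1975.
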